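# Uniform estimation of functions of several unknown nonlinear features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression functions on $\mathbb R^d$ of the form $g=\sum_{l=1}^K f_l\circ G_l$, where the feature maps $G_l:\mathbb R^d\to\mathbb R^m$ and the links $f_l$ are all unknown. Juditsky, Lepski and Tsybakov (2009) found the minimax rate in sup-norm for one term with one scalar feature, when the smoothness orders are known and at most 2. Their method needs commuting weights, which are no longer available once the curvature of the level sets matters.

We determine the rate for every number of terms and features and for arbitrarily high smoothness. For links of smoothness $\gamma>0$ and features of smoothness $\beta>1$, it equals $(\log n/n)^{1/(2+\kappa)}$, where
$$\kappa=\max\Big\{\frac d\beta,\ \frac1\gamma\Big(m+\frac{d-m}\beta\Big),\ \frac{d+m-1}{2\gamma}\Big\}.$$
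One estimator attains it without knowing the smoothness. The last term is caused by critical points of the feature maps, and it disappears when they are excluded. It shows that, in contrast with the $L^2$ loss, no amount of smoothness of the features removes the curse of dimensionality. The proof replaces commutativity by an identity in the group ring of a nilpotent group.

*Keywords: Nonparametric regression, composite functions, feature learning, sup-norm, minimax rates, adaptation.*

*AMS classification: 62G08, 62G20, 62C20.*

## 1 Introduction

A function of many variables can be learned accurately only if it has some structure, and a common assumption is that it depends on its input through a few features. Linear features lead to additive, multi-index and projection pursuit models (Friedman and Stuetzle, 1981; Stone, 1985). Nonlinear features lead to composite models (Horowitz and Mammen, 2007; Baraud and Birgé, 2014), which have become a standard explanation for the performance of deep networks (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

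This paper deals with the model
$$g=\sum_{l=1}^K f_l\circ G_l,\qquad G_l:\mathbb R^d\to\mathbb R^m,\quad f_l:\mathbb R^m\to\mathbb R. \tag{1.1}$$
Suppose that the links have smoothness $\gamma$ and the features have smoothness $\beta$. In $L^2$, the results of Baraud and Birgé (2014) and Schmidt-Hieber (2020) give the rate $n^{-1/(2+\kappa_2)}$ up to logarithms, with $\kappa_2=\max\{m/\gamma,\ d/(\beta\min(\gamma,1))\}$. The dimension $d$ drops out when $\beta$ is large.

A guarantee at every input requires the sup-norm, for which much less is known. Goldenshluger and Lepski (2009) treat linear features, and Ding et al. (2026) give upper bounds for smooth neural networks. The closest work is that of Juditsky et al. (2009), who consider $K=m=1$. They prove a lower bound for all $(\gamma,\beta)$ and attain it when $\gamma,\beta\le2$ are known. Apart from the cases where the structure brings no gain, their results leave open higher smoothness, several features, several terms and adaptation.

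The difficulty can be described as follows. If $G$ is given, one may estimate $f\circ G$ at $x$ by averaging over
$$\{y:\ |y-x|\le r,\ |G(y)-G(x)|\le\lambda\}. \tag{1.2}$$
Averaging with one bandwidth for the inputs and another for a vector of given features is the technique of Fischer and Mougeot (2018). If $G$ is unknown, averages built on different candidate features must be compared. For $\beta\le2$, the level sets can be treated as flat. The averages are then convolutions, and the selection rule of Juditsky et al. (2009) exploits the fact that they commute. For larger $\beta$, one has to follow curved level sets, and moves along two such families do not commute.

Our starting observation is that, up to any fixed order, these moves generate a nilpotent group. A Noetherian property of its group ring yields one finite difference formula that nearly annihilates all terms of (1.1) at once. Nilpotent approximation is classical in analysis (Rothschild and Stein, 1976). For linear features, the formula can be taken to be the usual product of differences (Diaconis and Shahshahani, 1984). Combining it with a two-scale decomposition near critical points, we obtain the exact minimax rate in model (1.1), adaptively in the smoothness. In particular, the lower bound of Juditsky et al. (2009) is not always attainable.

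Section 2 introduces the estimator. Section 3 states the theorems and the lemmas behind them, and Section 4 illustrates the exponents. Section 5 lists some remaining questions. All proofs are gathered in Section 6.

## 2 Notation and definition of the estimator

Let $\Omega=[-2,2]^d$. Two observation schemes are treated together.

- In *regression*, we observe $n$ independent pairs $(X_j,Y_j)$, with $X_j$ uniform on $\Omega$ and $Y_j=g(X_j)+\varepsilon_j$. The $\varepsilon_j$ are standard Gaussian and independent of the design.
- In *white noise*, we observe $Y(dx)=g(x)dx+n^{-1/2}W(dx)$ on $\Omega$.

As in Juditsky et al. (2009), the loss is measured away from the boundary: $\|\cdot\|_\infty$ is the sup-norm on $[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $s_{\min}(A)$ for the $m$-th singular value of an $m\times d$ matrix $A$. We set $\epsilon_n=\sqrt{\log n/n}$.

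For $\alpha>0$, let $\underline\alpha$ be the largest integer strictly below $\alpha$. A map between Euclidean spaces belongs to $\mathcal H(\alpha)$ if the partial derivatives of orders $0,\dots,\underline\alpha$ of its coordinates are bounded by $L$, and those of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $L$. Its Taylor polynomials are understood to have order $\underline\alpha$.

**Assumption 2.1.** The integers $1\le m<d$, $K\ge1$, $B\ge2$ and the number $L>0$ are known. The function $g$ has the form (1.1), with $f_l\in\mathcal H(\gamma_l)$ and $G_l\in\mathcal H(\beta_l)$ for some unknown $\gamma_l\in[1/B,B]$ and $\beta_l\in(1,B]$.

Write $\mathbf s=(\gamma_l,\beta_l)_l$, and let $\mathcal C(\mathbf s)$ be the class of such functions. The *regular* class $\mathcal C_a(\mathbf s)$ is obtained by requiring also that $s_{\min}(G_l'(x))\ge a$ for all $l$ and all $x\in\Omega$. Put $k=d-m$ and
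$$\kappa_0(\mathbf s)=\max_l\max\Big\{\frac d{\beta_l},\ \frac1{\gamma_l}\Big(m+\frac k{\beta_l}\Big)\Big\},\qquad \kappa(\mathbf s)=\max\Big\{\kappa_0(\mathbf s),\ \max_l\frac{d+m-1}{2\gamma_l}\Big\}.$$
We also fix the integers
$$J=2K,\qquad N=60dB+2,\qquad R=B^2N,\qquad \bar N=(2J+1)dR.$$

**Definition 2.1.** Let $\xi$ be uniform on $[-1,1]^{\bar N}$. A *probe* is a pair $\tau=(q,w)$ of polynomial maps of degree at most $\bar N$ on this cube, with values in $[-1,1]$ and in $\Omega$ respectively. It acts on functions by
$$T_\tau(F)=\mathbb E[q(\xi)F(w(\xi))].$$
Its *spread* $v(\tau)$ is the largest $v\ge0$ such that $v\,\mathbb P(w(\xi)\in A)\le|A|$ for every Borel set $A$. We set
$$[F]=\sup_\tau\sqrt{v(\tau)}\,|T_\tau(F)|.$$

If $v(\tau)>0$, then $T_\tau(F)=\int\psi_\tau F$, where $|\psi_\tau|$ is bounded by the density of $w(\xi)$. Hence
$$\int|\psi_\tau|\le1,\qquad |\psi_\tau|\le1/v(\tau). \tag{2.1}$$
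An unbiased estimator $\hat T_\tau$ of $T_\tau(g)$ is given by $|\Omega|n^{-1}\sum_jY_j\psi_\tau(X_j)$ in regression, and by $\int\psi_\tau\,dY$ in white noise.

Consider the probes with $v(\tau)\ge\epsilon_n^2$. Group them according to the integer part of $\log_2v(\tau)$ and to the cell of a grid of mesh $n^{-B}$ containing the coefficients of $(q,w)$. Let $\mathcal T_n$ contain one probe from each group. The coefficients and the spreads are bounded, so the cardinality of $\mathcal T_n$ is at most polynomial in $n$.

**Definition 2.2.** Fix a dense sequence in the set of all pairs $(\tilde g,\kappa(\tilde{\mathbf s}))$ with $\tilde g\in\mathcal C(\tilde{\mathbf s})$, viewed as a subset of $C(\Omega)\times\mathbb R$. A member of the sequence is *accepted* if
$$\max_{\tau\in\mathcal T_n}\sqrt{v(\tau)}\,|\hat T_\tau-T_\tau(\tilde g)|\le C_*\epsilon_n.$$
Take the first accepted pair whose second entry is within $1/\log n$ of the infimum over accepted pairs. The estimator $\hat g_n$ is its first entry, and $\hat g_n=0$ if no pair is accepted. The estimator $\hat g_n^a$ is defined in the same way from $\mathcal C_a$ and $\kappa_0$.

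**Remark 2.1.** Fitting a function to many local averages at once is a classical device; see Nemirovski (2000). Here the averages run over polynomial images of a cube, so that they can follow curved sets such as (1.2).

## 3 Main results

**Theorem 3.1 (General case).** *Let $\rho>0$. In both observation schemes, there are constants $C_*$ and $C$, depending only on $d,m,K,B,L,\rho$, such that for every $\mathbf s$ and every $n\ge3$,*
$$\sup_{g\in\mathcal C(\mathbf s)}\mathbb E\|\hat g_n-g\|_\infty^\rho\le C\Big(\frac{\log n}n\Big)^{\rho/(2+\kappa(\mathbf s))}.$$
*Conversely, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\rho/(2+\kappa(\mathbf s))}\inf_{\check g_n}\sup_{g\in\mathcal C(\mathbf s)}\mathbb E\|\check g_n-g\|_\infty^\rho>0.$$

**Theorem 3.2 (Regular case).** *There is $a_*>0$, depending only on $d,m,B,L$, such that for $0<a\le a_*$ both statements hold with $\mathcal C_a$, $\hat g_n^a$, $\kappa_0$ in place of $\mathcal C$, $\hat g_n$, $\kappa$. The constants may depend on $a$.*

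For $K=m=1$, the exponent $\kappa_0$ is that of the lower bound in Theorem 1 of Juditsky et al. (2009). Their rate is therefore the right one at every smoothness when critical points are excluded. On the full class, it is unattainable whenever $\kappa>\kappa_0$.

From now on, the positive constants $c,C$ and those implicit in $\lesssim$ depend only on $d,m,K,B,L$, and on $a$ in the regular case, unless otherwise stated.

The error of our estimator is a sum of $J$ composite functions. The upper bounds thus reduce to a deterministic inequality.

**Proposition 3.1.** *Let $\mathbf s$ have $J$ entries. If $D\in\mathcal C(\mathbf s)$, then*
$$\|D\|_\infty\lesssim[D]^{2/(2+\kappa(\mathbf s))}.$$
*If $D\in\mathcal C_a(\mathbf s)$, the same holds with $\kappa_0(\mathbf s)$.*

By (2.1), $[D]\le\|D\|_{L^2(\Omega)}$, so the proposition also converts $L^2$ bounds into uniform bounds within the model.

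Its proof rests on the next two lemmas. Let $I$ be a nonempty set of at most $J$ indices. Let $\Gamma$ be the free nilpotent group of class $N-1$ with generators $\sigma_i$, $i\in I$. For $\sigma\in\Gamma$, let $n_i(\sigma)\in\mathbb Z$ be the sum of the exponents of $\sigma_i$ in any word representing $\sigma$.

**Lemma 3.1 (Annihilation lemma).** *There are finitely supported real families $(c_\sigma)$ and $(c_{i,\sigma})$, depending only on $I,N,R$, such that in the group ring $\mathbb R[\Gamma]$,*
$$1-\sum_\sigma c_\sigma\sigma=(1-\sigma_i)^R\sum_\sigma c_{i,\sigma}\sigma\qquad\text{for every }i\in I,$$
*and $c_\sigma=0$ whenever $\sum_in_i(\sigma)=0$.*

The generator $\sigma_i$ will stand for a move along the level sets of the $i$-th feature map.

**Lemma 3.2.** *Let $P_i:\mathbb R^d\to\mathbb R^m$, $i\in I$, be polynomial maps of degree at most $B$, with coefficients bounded by $C$ and $P_i(0)=0$. Put $A_i=P_i'(0)$, and suppose that $s_{\min}(A_i)\ge b>0$ for all $i\in I$. Write $z=(x,(u_i)_{i\in I})$, with $x\in\mathbb R^d$ and $u_i\in\ker A_i$.*

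*There are polynomial maps $p_\sigma(z)\in\mathbb R^d$, $\sigma\in\Gamma$, of degree less than $N$, with $p_1(z)=x$, such that the following hold for $|z|\le b$. The constants may depend on $\sigma$.*

1. *$p_\sigma(z)=x+\sum_in_i(\sigma)u_i+e_\sigma(z)$, where $e_\sigma(0)=0$ and $\|e_\sigma'(z)\|\lesssim|z|/b$.*
2. *The map $j\mapsto p_{\sigma_i^j\sigma}(z)$ is a polynomial of degree less than $N$ in the integer $j$.*
3. *$|P_i(p_{\sigma_i^j\sigma}(z))-P_i(p_\sigma(z))|\lesssim b^2(|z|/b)^N$ for $0\le j\le R$.*

Apply the linear map $\sigma\mapsto F(p_\sigma(z))$ to the identity of Lemma 3.1. For every function $F$ and every $i\in I$, we get
$$F(x)-\sum_\sigma c_\sigma F(p_\sigma(z))=\sum_\sigma c_{i,\sigma}\sum_{j=0}^R(-1)^j\binom RjF\big(p_{\sigma_i^j\sigma}(z)\big). \tag{3.1}$$
The left-hand side does not depend on $i$, while the right-hand side is small for $F=f_i\circ P_i$. Moreover, each point $p_\sigma(z)$ on the left depends to first order on some $u_i$. Averaging over the $u_i$ therefore produces probes with a large spread.

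Two elementary lemmas quantify these statements. Let $q_0$ be the polynomial of degree less than $R$ such that $\mathbb E[q_0(U)\pi(U)]=\pi(0)$ for all polynomials $\pi$ of degree less than $R$, where $U$ is uniform on $[-1,1]$. For a subspace $E\subset\mathbb R^d$ with a fixed orthonormal basis, let $\xi$ be uniform on the cube $[-1,1]^{\dim E}$ of $E$, and put
$$S_h^EF(y)=\mathbb E\Big[\prod_jq_0(\xi_j)\,F(y+h\xi)\Big],\qquad S_h=S_h^{\mathbb R^d},\qquad \Lambda_h=S_h-S_{2h}.$$
These operators are convolutions, so they commute. Each $S_h^E$ fixes the polynomials of degree less than $R$.

**Lemma 3.3.** *Let $f\in\mathcal H(\gamma)$, with $\gamma\in[1/B,B]$.*

1. *Let $\nu$ be a compactly supported signed measure, of total variation at most $C$, that annihilates polynomials of degree less than $R$. Let $\pi$ be a polynomial map of degree less than $BN$ with oscillation at most $\omega$ on the support of $\nu$. Then $|\int f\circ\pi\,d\nu|\lesssim\omega^\gamma$.*
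2. *Let $G,\tilde G$ have Hölder norms of order $\beta\in(1,B]$ at most $C$ on the unit ball. Let $w,\tilde w$ be 2-Lipschitz polynomial maps of degree less than $N$ from $[-2h,2h]^d$ into this ball. Then*
$$|\Lambda_h(f\circ G\circ w)(0)|\lesssim h^\beta+h^\gamma.$$
*If $|G\circ w-\tilde G\circ\tilde w|\le\omega$ on $[-2h,2h]^d$, then*
$$|\Lambda_h(f\circ G\circ w-f\circ\tilde G\circ\tilde w)(0)|\lesssim h^\beta+h^\gamma\min(1,\omega/h)^{\gamma\wedge1}.$$

**Lemma 3.4.** *Let $U_1,\dots,U_M$, with $M\le2J+1$, be independent, each $U_j$ being uniform on a cube of half side $t_j$ in a subspace $F_j\subset\mathbb R^d$. Let*
$$Z=\sum_jn_jU_j+e(U_1,\dots,U_M),$$
*where the $n_j$ are integers and $e$ is $1/2$-Lipschitz. Suppose that $\mathbb R^d$ is the orthogonal sum of subspaces $F_j'\subset F_j$, and that $n_j\ne0$ whenever $F_j'\ne\{0\}$. Then $Z$ has a density bounded by $C\prod_jt_j^{-\dim F_j'}$.*

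## 4 Illustration of the exponents

Each term of $\kappa$ corresponds to a perturbation of height $\delta$ with small support. Put $\lambda=\delta^{1/\gamma}$.

- A bump in a feature, seen through a linear link, occupies a volume $\delta^{d/\beta}$.
- At a regular point, the set (1.2) with $r=\lambda^{1/\beta}$ has volume of order $\lambda^{m+k/\beta}$.
- For $G(x)=(x_1,\dots,x_{m-1},x_m^2+\dots+x_d^2)$, the set $\{|G|\le\lambda\}$ has volume of order $\lambda^{(d+m-1)/2}$, although $G$ is a polynomial.

The third volume is strictly the smallest exactly when $k\ge2$, $\beta>2k/(k-1)$ and $\beta>2\gamma d/(d+m-1)$. The table gives the exponents for $d=20$, $m=3$ and $\gamma=1$. They do not depend on $K$.

| | $\beta=2$ | $\beta=4$ | $\beta=17$ | $\beta\to\infty$ |
|---|---|---|---|---|
| $L^2$ loss, $\kappa_2$ | 10 | 5 | 3 | 3 |
| Sup-norm, regular case, $\kappa_0$ | 11.5 | 7.25 | 4 | 3 |
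| Sup-norm, general case, $\kappa$ | 11.5 | 11 | 11 | 11 |

## 5 Perspectives

Our estimator is not designed for computation, and the constants coming from Lemma 3.1 are not explicit. A short explicit identity would be a first step towards a practical procedure.

The estimator also uses the design distribution and the feature dimension $m$. Unknown designs are not covered. Terms with fewer than $m$ features are covered by Theorem 3.1, after adding constant features, but the resulting bound need not be sharp when the terms have different dimensions.

## 6 Proofs

### 6.1 Proof of the annihilation lemma 3.1

We use the theorem of Hall (1954) that the group ring of a polycyclic group over a field is right Noetherian. Finitely generated nilpotent groups and their subgroups are polycyclic. The argument is a version of the proof that monic skew polynomials over a Noetherian ring form an Ore set; see Resco et al. (1982).

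Let $\deg\sigma=\sum_in_i(\sigma)$, and let $\Gamma_0$ be the kernel of this homomorphism. The ring $\mathcal R_0=\mathbb R[\Gamma_0]$ is right Noetherian. Consider the right ideals $\mathcal J_i=(1-\sigma_i)^R\,\mathbb R[\Gamma]$ and the right $\mathbb R[\Gamma]$-module
$$\mathcal M=\bigoplus_{i\in I}\mathbb R[\Gamma]/\mathcal J_i.$$

For each $i$, every element of $\Gamma$ can be written $\sigma_i^j\sigma$ with $j\in\mathbb Z$ and $\sigma\in\Gamma_0$. Modulo $\mathcal J_i$, every integer power of $\sigma_i$ is a real combination of $1,\sigma_i,\dots,\sigma_i^{R-1}$. Thus $\mathcal M$ is finitely generated over $\mathcal R_0$, and so it is a Noetherian $\mathcal R_0$-module.

Let $\mathbf e=(1,\dots,1)\in\mathcal M$, and let $\sigma_*$ be one of the generators. The increasing sequence of submodules $\sum_{0\le j<M}\mathbf e\,\sigma_*^j\mathcal R_0$ stabilizes. Hence, for some $M$ and some $r_j\in\mathcal R_0$,
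$$\mathbf e\,\sigma_*^M=\sum_{0\le j<M}\mathbf e\,\sigma_*^jr_j.$$
Multiplying on the right by $\sigma_*^{-M}$, we see that
$$1-\sum_{0\le j<M}\sigma_*^jr_j\sigma_*^{-M}$$
belongs to every $\mathcal J_i$. All group elements in the $j$-th summand have degree $j-M\ne0$. ∎

### 6.2 Proof of Lemma 3.2

We work with formal power series in $z$, using orthonormal coordinates on each $\ker A_i$. Let $\mathcal I$ be the ideal generated by the coordinates of all the $u_i$. Let $\mathcal G$ be the set of $\mathbb R^d$-valued series congruent to $x$ modulo $\mathcal I$. By the formal inverse function theorem, $\mathcal G$ is a group under composition in $x$, with $u$ held fixed.

Congruence modulo $\mathcal I^j$ is compatible with composition. Thus the series congruent to $x$ modulo $\mathcal I^j$ form a normal subgroup $\mathcal G_j$. If $X=x+\pi\in\mathcal G$ and $Y=x+e\in\mathcal G_j$, then
$$X\circ Y-Y\circ X=(\pi\circ Y-\pi)-(e\circ X-e)\equiv0\pmod{\mathcal I^{j+1}}.$$
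So $[\mathcal G,\mathcal G_j]\subset\mathcal G_{j+1}$, and $\mathcal G/\mathcal G_N$ is nilpotent of class at most $N-1$.

Let $A_i^+$ be the pseudo-inverse of $A_i$, and put
$$\Psi_i(x)=b^{-2}\big(P_i(bx)-bA_ix\big),\qquad \chi_i(x)=x+bA_i^+\Psi_i(x).$$
Since $b\lesssim1$, the polynomial $\Psi_i$ has bounded coefficients. It has no term of degree less than 2. Also $\|bA_i^+\|\le1$ and
$$P_i(bx)=bA_ix+b^2\Psi_i(x)=bA_i\chi_i(x). \tag{6.1}$$

Define $\phi_i=\chi_i^{-1}(\chi_i(x)+u_i)\in\mathcal G$. The assignment $\sigma_i\mapsto\phi_i$ extends to a homomorphism from $\Gamma$ to $\mathcal G/\mathcal G_N$. Let $X_\sigma$ represent the image of $\sigma$, and let $\bar X_\sigma$ be its truncation to total degree less than $N$. Elements of $\mathcal I^N$ have no term of degree less than $N$, so $\bar X_\sigma$ does not depend on the representative. Its coefficients are obtained from bounded numbers by a number of additions and multiplications that does not depend on $b$ or on the coefficients of the $P_i$. They are therefore bounded. Set
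$$p_\sigma(z)=b\bar X_\sigma(z/b).$$

The linear part of $\phi_i$ is $x+u_i$, which gives statement 1. Next,
$$\phi_i^j\circ X_\sigma=\chi_i^{-1}(\chi_i(X_\sigma)+ju_i).$$
Each factor $j$ in this series comes with a coordinate of $u_i$, which gives statement 2.

Finally, let $X=X_\sigma$ and $Y=\phi_i^j\circ X$. By (6.1) and $A_iu_i=0$, the series $P_i(bY)$ and $P_i(bX)$ are equal. Therefore the polynomial
$$P_i(b\bar Y)-P_i(b\bar X)=bA_i(\bar Y-\bar X)+b^2\big(\Psi_i(\bar Y)-\Psi_i(\bar X)\big)$$
has no term of degree less than $N$. The first summand has only such terms. So the whole polynomial equals $b^2$ times the part of degree at least $N$ of $\Psi_i(\bar Y)-\Psi_i(\bar X)$. Evaluating at $z/b$ gives statement 3. ∎

### 6.3 Proofs of Lemmas 3.3 and 3.4

For the first part of Lemma 3.3, let $T$ be the Taylor polynomial of $f$ at a value taken by $\pi$ on the support of $\nu$. Then $\nu$ annihilates $T\circ\pi$, and $|(f-T)\circ\pi|\lesssim\omega^\gamma$ on the support.

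For the second part, let $T$ be the Taylor polynomial of $f$ at $y_0=G(w(0))$. The function $T\circ G$ has bounded Hölder norm of order $\beta$ on the unit ball. On the range of $w$, it is thus within $Ch^\beta$ of a polynomial of degree at most $B$. Hence $|\Lambda_h(T\circ G\circ w)(0)|\lesssim h^\beta$, and the same holds for $T\circ\tilde G\circ\tilde w$.

The values of $G\circ w$ lie within $Ch$ of $y_0$, where $|f-T|\lesssim h^\gamma$. This proves the first bound. Applied twice, it gives the second one when $\omega\ge h$.

If $\omega<h$, the values of $\tilde G\circ\tilde w$ also lie within $Ch$ of $y_0$. On that ball, $f-T$ is $\gamma$-Hölder with a bounded constant if $\gamma\le1$, and $Ch^{\gamma-1}$-Lipschitz if $\gamma>1$. The second bound follows. ∎

For Lemma 3.4, fix the component of each $U_j$ orthogonal to $F_j'$. As a function of the remaining $d$ coordinates, $Z$ multiplies distances by at least $1/2$. The preimage of a Borel set $A$ thus has $d$-dimensional measure at most $2^d|A|$. The fixed components range over a set of volume at most $C\prod_jt_j^{\dim F_j-\dim F_j'}$, and the joint density of the $U_j$ is $\prod_j(2t_j)^{-\dim F_j}$. Fubini's theorem concludes the proof. ∎

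### 6.4 Proof of Proposition 3.1

Write $D=\sum_{i=1}^Jf_i\circ G_i$. Let $\kappa$ stand for $\kappa(\mathbf s)$ in the general case and for $\kappa_0(\mathbf s)$ in the regular case. Fix a point of $[-1,1]^d$ and take it as the origin, so that $\Omega$ contains the unit ball. We show that, for all $\delta$ below a constant $\delta_0$,
$$|D(0)|\lesssim\mathcal E:=\delta+V^{-1/2}[D],\qquad\text{where }V=\delta^\kappa. \tag{6.2}$$
The proposition follows by taking $\delta=[D]^{2/(2+\kappa)}$, or by letting $\delta\to0$ if $[D]=0$. If this value exceeds $\delta_0$, we simply use $|D|\le JL$.

Put $\ell=V^{1/d}$, $\lambda_i=\delta^{1/\gamma_i}$ and $\lambda=\min_i\lambda_i$. The definition of $\kappa$ gives
$$\ell^{\beta_i}\le\delta,\qquad V\le\lambda_i^{m+k/\beta_i}, \tag{6.3}$$
and, in the general case,
$$V\le\lambda^{m-1+(k+1)/2}. \tag{6.4}$$
The lengths $\ell,H,t$ used below are all at most $\delta^c$, by (6.3), (6.7) and (6.10). All points considered thus lie in the unit ball if $\delta_0$ is small.

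Translating $f_i$, we may assume that $G_i(0)=0$. Let $P_i$ be the Taylor polynomial of $G_i$ at 0, and set
$$A_i=P_i'(0),\qquad a_i=s_{\min}(A_i),\qquad \varphi_i=f_i\circ P_i,\qquad \tilde D=\sum_i\varphi_i.$$
By the singular value decomposition, there is a subspace $E_i$ of dimension $k+1$ on which $|A_iy|\le a_i|y|$.

**Step 1: decomposition.** Let $h$ run over $\ell,\ell/2,\ell/4,\dots$. By continuity,
$$D(0)=S_{2\ell}D(0)+\sum_h\Lambda_hD(0).$$
The first term is a bounded multiple of a probe of spread at least $V$, so it is $O(\mathcal E)$. By Lemma 3.3, $|\Lambda_hD(0)|\lesssim\sum_i(h^{\beta_i}+h^{\gamma_i})$. The scales $h<\lambda$ thus contribute $O(\delta)$ in total. It remains to treat $\lambda\le h\le\ell$.

We split these terms into operators $Q_{h,H}$, called *blocks*. In the regular case, and also when $m=1$, the only block at scale $h$ is $Q_{h,h}=\Lambda_h$.

In the general case with $m\ge2$, let $H$ run over those of $h,2h,4h,\dots$ that satisfy
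$$h^{m-1}H^{k+1}\le V\min(h/\lambda,\ell/h)^{1/2}. \tag{6.5}$$
The value $H=h$ qualifies. Let $\bar H$ be the largest one, and define
$$\Pi_H=\prod_{i=1}^J(\mathrm{Id}-S_H^{E_i}),\qquad Q_{h,h}=\Lambda_h\Pi_h,\qquad Q_{h,H}=\Lambda_h(\Pi_H-\Pi_{H/2})\quad(H>h).$$
Then
$$\Lambda_h=\sum_HQ_{h,H}+\Lambda_h(\mathrm{Id}-\Pi_{\bar H}).$$
Every product in the expansion of $\mathrm{Id}-\Pi_{\bar H}$ contains a factor $S^{E_i}_{\bar H}$. Apply Lemma 3.4 with the subspaces $E_i$ and $E_i^\perp$. The last term, applied to $D$ at 0, is then a bounded combination of probes of spread at least
$$ch^{m-1}\bar H^{k+1}\gtrsim V\min(h/\lambda,\ell/h)^{1/2}.$$
Summed over $h$, these terms contribute $O(\mathcal E)$.

In all cases, a block $Q=Q_{h,H}$ has the following two properties.

**(a)** It is the product of $\Lambda_h$ and a convolution by a measure of bounded total variation, supported within distance $CH$ of the origin.

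**(b)** It is a bounded combination of products of smoothing operators. Each product contains $S_h$ or $S_{2h}$. If $H>h$, it also contains some $S_H^{E_i}$ or $S_{H/2}^{E_i}$.

In the general case, it has a third property.

**(c)** If $H\le t$ and $|y|\lesssim t$, then $|Q\varphi_i(y)|\lesssim((a_i+t)H)^{\gamma_i}$ for every $i$.

Indeed, within distance $Ct$ of the origin, a displacement of length $CH$ along $E_i$ changes $P_i$ by at most $C(a_i+t)H$. For $m\ge2$, apply the first part of Lemma 3.3 to the $i$-th factor of $\Pi_H$ and of $\Pi_{H/2}$. For $m=1$, we have $E_i=\mathbb R^d$, and we apply it to $\Lambda_h$.

**Step 2: summable weights.** To each block, attach
$$\eta_i=\max\Big(\frac h{\lambda_i},\frac{\lambda_i}h\Big),\qquad \Xi=\frac V{\lambda^{m-1}H^{k+1}},\qquad \mu=\min\Big\{\frac\ell h,\ \frac Hh\min_i\eta_i,\ \Xi\Big\}.$$
In the regular case, $\Xi$ is omitted from the minimum. We claim that $\mu\ge1$ and that, for each fixed $c>0$,
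$$\sum_{\text{blocks}}\mu^{-c}\lesssim1. \tag{6.6}$$

It suffices to treat the three entries separately.

- For a given $h$, there are at most $1+d\log_2(\ell/h)$ values of $H$, by (6.5). This handles the first entry.
- For each $i$, the sum of $(\eta_iH/h)^{-c}$ is bounded by a product of convergent geometric series.
- The number $\Xi$ depends only on $H$ and runs through a geometric progression. If $m=1$, then $\Xi=(\ell/h)^d\ge1$, and each value occurs once. If $m\ge2$, then (6.5) gives $\Xi\ge(h/\lambda)^{1/2}\ge1$, so each value occurs at most $1+2\log_2\Xi$ times.

This proves the claim. In the general case, (6.4) also gives
$$H^2\le\lambda\,\Xi^{-2/(k+1)}\le\lambda. \tag{6.7}$$

In view of (6.6), inequality (6.2) will follow once we prove, for every block,
$$|QD(0)|\lesssim\mu^{-c}\mathcal E. \tag{6.8}$$
Fix a block. Put $\theta=1/(6dB^3)$, and define the radius $t$ by
$$h^{m-1}Ht^k=V\mu^\theta.$$
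Any probe of spread at least $cV\mu^\theta$ satisfies $|T_\tau(D)|\lesssim\mu^{-\theta/2}\mathcal E$.

**Step 3: the cost of replacing $G_i$ by $P_i$.** We claim that, for every $i$,
$$h^{\beta_i}+h^{\gamma_i}\min(1,t^{\beta_i}/h)^{\gamma_i\wedge1}\lesssim\delta\mu^{-c}. \tag{6.9}$$
Drop the index from $\gamma_i,\beta_i,\eta_i$. The first term is at most $\delta h/\ell\le\delta/\mu$. Call the second term $Z$. Since $\mu\le\eta H/h$, it suffices to show that $Z\le\delta(\eta H/h)^{-c}$.

Let $r=(V/h^m)^{1/k}$, so that $t=r\mu^{\theta/k}(h/H)^{1/k}$. Using $\mu\le\eta H/h$ and (6.3), we get
$$t^\beta\le r^\beta\eta^{\theta\beta}(h/H)^{1/(2d)},\qquad r^\beta\le\lambda_i(\lambda_i/h)^{m\beta/k}.$$
There are three cases.

*Case $h<\lambda_i$.* Here $t^\beta/h\le\eta^{2dB}(h/H)^{1/(2d)}$. With $\epsilon=1/(4dB^2)\le\gamma\wedge1$,
$$Z\le\delta\eta^{-\gamma}(t^\beta/h)^\epsilon\le\delta\eta^{-1/(2B)}(h/H)^{\epsilon/(2d)}.$$

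*Case $h\ge\lambda_i$ and $\gamma\le1$.* Here
$$Z\le t^{\beta\gamma}\le\delta\eta^{-\beta\gamma(m/k-\theta)}(h/H)^{\gamma/(2d)},$$
and $m/k-\theta\ge1/(2d)$.

*Case $h\ge\lambda_i$ and $\gamma>1$.* Here $Z\le h^{\gamma-1}t^\beta$. Put $c_0=1/(2dB^2)$. Since $\theta\beta\le c_0/3$, it is enough to check that
$$h^{\gamma-1}r^\beta/\delta\le(\lambda_i/h)^{c_0}\qquad\text{for }\lambda_i\le h\le\ell.$$
The left-hand side is proportional to $h^{\gamma-1-m\beta/k}$, and it is at most 1 at $h=\lambda_i$. If $\gamma-1\le1/(2d)$, this exponent is at most $-c_0$, and we are done. Otherwise, the value at $h=\ell$ is at most
$$\ell^{\gamma-1}\le\delta^{1/(2dB)}\le\lambda_i^{c_0}\le(\lambda_i/\ell)^{c_0}.$$
Both sides are power functions of $h$, so the inequality holds between the two endpoints.

This proves (6.9). Applying the bounds on $t^\beta$ and $r^\beta$ to an index with $\lambda_i=\lambda$, we also obtain
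$$t\le\lambda^{1/B}. \tag{6.10}$$

Within distance $Ct$ of the origin, $|G_i-P_i|\lesssim t^{\beta_i}$. Lemma 3.3 and (6.9) therefore yield
$$|\Lambda_h((D-\tilde D)\circ w)(0)|\lesssim\delta\mu^{-c} \tag{6.11}$$
for every 2-Lipschitz polynomial map $w$ of degree less than $N$ with $|w|\lesssim t$ on $[-2h,2h]^d$.

**Step 4: proof of (6.8) in the regular case.** Here $Q=\Lambda_h$ and $H=h\le t$. Use Lemma 3.2 with $I=\{1,\dots,J\}$ and $b=a$. Let the $u_i$ be independent and uniform on centred cubes of half side $t$ in $\ker A_i$, and let $x\in[-2h,2h]^d$. Then $|z|\lesssim t$. For $\delta_0$ small, we have $|z|\le b$, and the finitely many maps $e_\sigma$ involved in (3.1) are $1/2$-Lipschitz on this range.

Apply (3.1) to $F=\varphi_i$ with the index $i$. The signed binomial coefficients sum to zero. So the right-hand side is a bounded combination of differences
$$\varphi_i(p_{\sigma_i^j\sigma}(z))-\varphi_i(p_\sigma(z)),$$
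in which the two values of $P_i$ differ by at most $Ct^N\le Ct^{\beta_i}$. Apply $\Lambda_h$ in the variable $x$, use Lemma 3.3 and (6.9), and sum over $i$. Then replace $\tilde D$ by $D$ using (6.11), and average over $u$. This gives
$$\Big|\Lambda_hD(0)-\sum_\sigma c_\sigma\,\mathbb E\,\Lambda_h\big(D\circ p_\sigma(\cdot,u)\big)(0)\Big|\lesssim\delta\mu^{-c}.$$

If $c_\sigma\ne0$, then $n_i(\sigma)\ne0$ for some $i$. Use Lemma 3.4 with $\ker A_i$ for the variable $u_i$ and its orthogonal complement for the variable $x$. Each expectation above is then a bounded combination of two probes of spread at least $ch^mt^k=cV\mu^\theta$. This proves (6.8).

**Step 5: proof of (6.8) in the general case.** Let $c_2\in(0,1)$ be a small constant, chosen below.

Suppose first that $h^{m-1}H^{k+1}\ge c_2V\mu^\theta$. By (b) and Lemma 3.4, $QD(0)$ is a bounded combination of probes of spread at least $ch^{m-1}H^{k+1}$, and (6.8) follows.

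Suppose now that $h^{m-1}H^{k+1}<c_2V\mu^\theta$. Then $t\ge H$. Since $h\ge\lambda$ and $\mu\le\Xi$, we also have $\Xi^2>1/c_2$ and $t\le H\Xi^{(1+\theta)/k}$. We claim that, with $c_1=1/(12dB)$,
$$t^2\le\lambda\Xi^4,\qquad Ht\le\lambda\Xi^{-2c_1}. \tag{6.12}$$
The first bound follows from (6.7). For $k\ge2$, so does the second one, because
$$\frac2{k+1}-\frac{1+\theta}k\ge\frac1{6k}.$$
For $k=1$, (6.3) gives $Ht=V\mu^\theta/h^{m-1}\le\lambda^{1+1/B}\Xi^\theta$, while (6.7) gives $\Xi\le\lambda/H^2\le1/\lambda$. Hence $Ht\le\lambda\Xi^{\theta-1/B}$, which proves (6.12).

Set
$$\omega=\lambda\Xi^{-c_1},\qquad b=\omega/H,\qquad I=\{i:\ a_i\ge b\}.$$
Note that $\omega^{\gamma_i}\le\delta\mu^{-c}$ for every $i$. Since $c_1(N-2)=5$, (6.12) implies
$$Ht\le\omega,\qquad t/b\le\Xi^{-c_1},\qquad b^2(t/b)^N=t^2(t/b)^{N-2}\le\lambda/\Xi\le\omega. \tag{6.13}$$

Use Lemmas 3.1 and 3.2 with this set $I$ and this number $b$. Take $x=0$, and let the $u_i$, $i\in I$, be independent and uniform on centred cubes of half side $t$ in $\ker A_i$. By (6.13) and $\Xi^2>1/c_2$, we can choose $c_2$ so small that $|z|\le b$ and all maps $e_\sigma$ involved are $1/2$-Lipschitz. Write $p_\sigma=p_\sigma(0,u)$, so that $|p_\sigma|\lesssim t$. If $I$ is empty, the sums over $\sigma$ below are taken to be zero.

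We show that, for every $i\in\{1,\dots,J\}$,
$$\Big|Q\varphi_i(0)-\sum_\sigma c_\sigma Q\varphi_i(p_\sigma)\Big|\lesssim\omega^{\gamma_i}. \tag{6.14}$$

If $i\notin I$, then $(a_i+t)H\le2\omega$, and (c) bounds each term separately.

If $i\in I$, apply (3.1) to $F=Q\varphi_i$. By (a), it suffices to bound
$$\sum_{j=0}^R(-1)^j\binom Rjf_i(\pi(j)),\qquad\text{where }\pi(j)=P_i(p_{\sigma_i^j\sigma}+y),$$
uniformly in $|y|\lesssim H$. By Lemma 3.2, $\pi$ is a polynomial in $j$ of degree less than $BN$. The second derivatives of $P_i$ are bounded on the unit ball, so for $0\le j\le R$,
$$|\pi(j)-\pi(0)|\le|P_i(p_{\sigma_i^j\sigma})-P_i(p_\sigma)|+CHt\lesssim\omega,$$
by Lemma 3.2 and (6.13). The first part of Lemma 3.3 now gives (6.14).

Sum (6.14) over $i$. By (a) and (6.11), applied to translations, $|Q(D-\tilde D)(y)|\lesssim\delta\mu^{-c}$ for $|y|\lesssim t$. Averaging over $u$, we obtain
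$$\Big|QD(0)-\sum_\sigma c_\sigma\,\mathbb E\,QD(p_\sigma)\Big|\lesssim\delta\mu^{-c}.$$

It remains to bound $\mathbb E\,QD(p_\sigma)$ when $c_\sigma\ne0$. Choose $i\in I$ with $n_i(\sigma)\ne0$, and expand $Q$ as in (b). Each product gives a bounded multiple of a probe. We apply Lemma 3.4 to it with the following subspaces.

- For the variable $u_i$, of size $t$, take $\ker A_i$, which has dimension $k$.
- If $H>h$, the product contains a smoothing of width $H$ or $H/2$ along some $E_{i'}$. For this variable, take a line in $E_{i'}\cap(\ker A_i)^\perp$. Such a line exists because $(k+1)+m>d$.
- For the variable of $S_h$ or $S_{2h}$, take the orthogonal complement of the preceding subspaces.

Whether $H>h$ or $H=h$, the spread is at least $ch^{m-1}Ht^k=cV\mu^\theta$. This proves (6.8), and the proposition. ∎

### 6.5 Proof of the main theorems

Here the constants may also depend on $\rho$.

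**Upper bounds.** Let $\tau\in\mathcal T_n$ and $v=v(\tau)$. In regression, (2.1) gives $\mathbb E|Y_1\psi_\tau(X_1)|^j\le C^jj!\,v^{1-j}$ for all $j\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$|\hat T_\tau-T_\tau(g)|\lesssim\sqrt{\frac y{nv}}+\frac y{nv}.$$
The same holds in white noise, where the error is Gaussian with variance at most $1/(nv)$.

Take $y$ to be a large multiple of $\log n$, and recall that $v\ge\epsilon_n^2$. For $C_*$ large enough, a union bound shows that the event
$$\max_{\tau\in\mathcal T_n}\sqrt{v(\tau)}\,|\hat T_\tau-T_\tau(g)|\le C_*\epsilon_n/2$$
has probability at least $1-n^{-\rho}$.

On this event, all members of the dense sequence that are close enough to $(g,\kappa(\mathbf s))$ are accepted. Thus $\hat g_n\in\mathcal C(\tilde{\mathbf s})$ for some $\tilde{\mathbf s}$ with $\kappa(\tilde{\mathbf s})\le\kappa(\mathbf s)+1/\log n$. Moreover, $D=\hat g_n-g$ satisfies $\sqrt{v(\tau)}|T_\tau(D)|\lesssim\epsilon_n$ for all $\tau\in\mathcal T_n$.

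This bound extends to every probe. If $v(\tau)<\epsilon_n^2$, it follows from $|D|\le JL$. Otherwise, let $\tau'\in\mathcal T_n$ represent the group of $\tau$. The two spreads agree within a factor 2. Since $D$ is $(1/B)$-Hölder with a bounded constant, $|T_\tau(D)-T_{\tau'}(D)|\lesssim1/n$. Hence $[D]\lesssim\epsilon_n$, and Proposition 3.1 yields
$$\|\hat g_n-g\|_\infty\lesssim\epsilon_n^{2/(2+\kappa(\mathbf s)+1/\log n)}\lesssim\epsilon_n^{2/(2+\kappa(\mathbf s))}.$$
The complementary event adds at most $(JL)^\rho n^{-\rho}$ to the risk. The argument for $\hat g_n^a$ is identical, using the second statement of Proposition 3.1.

**Lower bounds.** We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $g_0,\dots,g_M$, with $M\ge2$, are at mutual distances at least $2\Delta$. Suppose also that the Kullback divergence of each corresponding law with respect to the law under $g_0$ is at most $(\log M)/10$. Then every estimator has error at least $\Delta$ under some $g_j$, with probability at least a positive absolute constant.

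The first two constructions below are the counterparts for $m$ features of the lower bound of Juditsky et al. (2009). Fix one term of (1.1), with smoothness $(\gamma,\beta)$, and let $\lambda=\delta^{1/\gamma}$. In any dimension, let $\phi$ be a smooth function with values in $[0,1]$, vanishing outside the open unit ball, with $\phi(0)=1$. Let $\zeta$ be smooth and compactly supported, with $\zeta(y)=y$ on $[-3,3]$. Let $\mathbf e_1$ be the first basis vector of $\mathbb R^m$, and put
$$G^0(x)=c_3(\zeta(x_1),\dots,\zeta(x_m)),\qquad f^*(y)=c_4\delta\,\phi\big(y/(c_3\lambda)\big).$$
All other terms of (1.1) have link 0 and feature map $G^0$. We define $g_j=f\circ G^j$, $j\ge1$, in three ways, each associated with an exponent $\kappa'$.

1. *Exponent $\kappa'=d/\beta$.* Take $f(y)=c_4\zeta(y_1)$, $g_0=f\circ G^0$ and
$$G^j(x)=G^0(x)+c_3\delta\,\phi\big((x-x^j)/\delta^{1/\beta}\big)\mathbf e_1.$$

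2. *Exponent $\kappa'=(m+k/\beta)/\gamma$.* Take $f=f^*$ and $g_0=f\circ G^0$. With $x''=(x_{m+1},\dots,x_d)$, let
$$G^j(x)=G^0(x)+c_3\lambda\,\phi\big((x''-x^j)/\lambda^{1/\beta}\big)\mathbf e_1.$$
On $\Omega$, the difference $g_j-g_0$ vanishes unless $|(x_1,\dots,x_m)|\le2\lambda$ and $|x''-x^j|\le\lambda^{1/\beta}$. At the point $(0,x^j)$ it equals $-c_4\delta$.

3. *Exponent $\kappa'=(d+m-1)/(2\gamma)$.* Take $f=f^*$ and $g_0=0$. With $x''=(x_m,\dots,x_d)$, obtain $G^j$ from $G^0$ by replacing its last coordinate by
$$c_3\big(1-\exp(-|x''-x^j|^2)\big).$$
On $\Omega$, for small $\delta$, the function $g_j$ vanishes unless $|(x_1,\dots,x_{m-1})|\le\lambda$ and $|x''-x^j|\le2\sqrt\lambda$. At the point $(0,x^j)$ it equals $c_4\delta$.

Choose $c_3$, and then $c_4$, small enough that all these maps belong to the required Hölder balls for every small $\delta$. In the first two constructions, $(G^j)'-(G^0)'$ tends uniformly to zero with $\delta$, because $\beta>1$. For small $\delta$, these functions therefore belong to $\mathcal C_a(\mathbf s)$ whenever $a\le a_*:=c_3/2$.

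Let the centres $x^j$ run over a grid in the cube $[-1,1]^{d'}$ of the appropriate dimension $d'$, with mesh $5\delta^{1/\beta}$, $5\lambda^{1/\beta}$ and $5\sqrt\lambda$ respectively. In each case we obtain $M\ge\delta^{-c}$ functions $g_j-g_0$. They have disjoint supports in $\Omega$, of volume at most $C\delta^{\kappa'}$. They are bounded by $C\delta$, and they satisfy $\|g_j-g_0\|_\infty\ge c\delta$.

In both observation schemes, the Kullback divergences are at most
$$\frac n2\|g_j-g_0\|_{L^2(\Omega)}^2\lesssim n\delta^{2+\kappa'}.$$
Taking $\delta=c_5(\log n/n)^{1/(2+\kappa')}$ with $c_5$ small makes them at most $(\log M)/10$ for large $n$. The minimax risk is then at least $c\delta^\rho$.

Maximizing $\kappa'$ over the terms and over all three constructions proves Theorem 3.1. Using only the first two constructions proves Theorem 3.2. ∎
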